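\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{cor}{Corollary}

\newcommand{\ip}{\par\smallskip\noindent\textbf{Input: }}
\newcommand{\op}{\par\smallskip\noindent\textbf{Output: }}
\newcommand{\rem}{\par\smallskip\noindent\textsc{Remark: }}
\newenvironment{proced}[1]
 {\par\bigskip\hrule\medskip\noindent\textbf{Procedure} #1\par}
 {\par\smallskip\hrule\bigskip}
\newcommand{\Merge}{\textsc{Merge}}
\newcommand{\Pass}{\textsc{Pass}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\low}{\operatorname{low}}
\newcommand{\eps}{\varepsilon}

\title{Optimal Deterministic Sorting and Padded Sorting in CRCW PRAM}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the time complexity of deterministic comparison sorting of $n$ keys on a Concurrent Read Concurrent Write (CRCW) PRAM with $p=n\alpha$ processors, $\alpha\ge2$. Sajith, Panda and Senko recently gave an algorithm that takes $O(\log n/\log\alpha)$ rounds, for $\alpha\le n$, when only comparisons are charged. We obtain the same bound on a COMMON CRCW PRAM, with every operation charged, when the output is a linked list or an array with $o(n)$ blank cells. For an output array without blanks, we obtain $O(1+\log n/\log\alpha+\log n/\log\log p)$ time, which matches a lower bound known since 1989. More generally, for $1/n\le\lambda\le1$, sorting into an array with fewer than $\lambda n$ blanks takes $\Theta(1+\log n/\log\alpha+\log(1/\lambda)/\log\log p)$ time. The algorithms are uniform and use standard arithmetic on $O(\log p)$-bit words.
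\end{abstract}

\section{Introduction}

One processor needs $\Theta(n\log n)$ time to sort $n$ keys by comparisons, and up to $n$ processors can share this work with only a constant-factor loss. With more processors than keys, the number of comparison rounds keeps falling. A machine, however, must also count, move data and assign processors to tasks, and these operations then become the bottleneck. We show how to perform them deterministically within the known lower bounds.

\subsection{Models of Parallel Computation}

A Parallel Random Access Machine (PRAM) has $p$ synchronous processors and a shared memory. In a CREW PRAM, several processors may read a cell in one step, but only one may write to it. A COMMON CRCW PRAM also allows simultaneous writes of the same value. In the stronger PRIORITY CRCW PRAM, the values may differ, and the writer of least index succeeds.

Our algorithms run on a COMMON CRCW PRAM with words of $O(\log p)$ bits. Addition, subtraction, multiplication, integer division, shifts and bitwise operations take unit time. Keys can only be copied and compared. No precomputed tables are used.

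Valiant's Parallel Comparison Model (PCM) \cite{Val} allows $p$ comparisons in a round and charges for nothing else. A comparison algorithm for a PRAM is therefore also a PCM algorithm, with at most as many rounds as it has steps.

Throughout, $n\ge4$ and $p=n\alpha$ for an integer $\alpha\ge2$. Logarithms are binary unless a base is shown.

\subsection{Sorting and Padded Sorting}

In \emph{$\lambda$-padded sorting}, the keys are to be written in order into an array that has fewer than $\lambda n$ blank cells. The notion is due to MacKenzie and Stout \cite{MS}. Ordinary sorting is the case $\lambda=1/n$.

\subsubsection{On PCM and exclusive-write models}

The AKS network \cite{AKS} and Cole's merge sort \cite{Cole} take $O(\log n)$ time with $n$ processors. On a CREW PRAM, additional processors do not help \cite{CDR}. On PCM, sorting takes $\Theta(\log_\alpha n)$ rounds for $2\le\alpha\le n$. The lower bound is due to Azar and Vishkin, and the upper bound was derived from AKS by Alon (see \cite{AV}).

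Sajith, Panda and Senko \cite{SPS} reach both of these bounds with a new algorithm, which uses a procedure called Stratify to cut a multiway merge into small independent pieces. They also sort $N$ keys in $O(\log(N/B))$ I/O rounds with $N/B$ processors in the Parallel External Memory model with block size $B$; see Greiner \cite{Gre} for related bounds. Their CREW PRAM and PCM bounds are asymptotically optimal. The question that remains is whether the PCM bound can be achieved when all operations are charged.

\subsubsection{On CRCW PRAM}

The PCM lower bound and the parity lower bound of Beame and H{\aa}stad \cite{BH} imply that ordinary sorting on a CRCW PRAM takes time
\begin{equation}\label{eq:lb}
\Omega\left(\frac{\log n}{\log\alpha}+\frac{\log n}{\log\log p}\right).
\end{equation}
As noted in \cite{SPS}, a matching deterministic algorithm has not been known.

With randomization, Hagerup and Raman \cite{HR92} achieve padding $o(1)$ in $O(\log_\alpha n)$ time with high probability, for $2\le\alpha\le n$. Deterministic algorithms have been slower. The CRCW version of Cole's algorithm sorts in $O(\log n/\log\log(2\alpha))$ time. Hagerup and Raman \cite{HR93} padded-sort in time
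\[
O\big(\log_\alpha n\cdot(\log\log\alpha)^5\cdot2^{O(\log^*n-\log^*\alpha+1)}\big).
\]
Goldberg and Zwick \cite{GZ} improved this bound. The best bound known to us is that of Chong and Ramos \cite{CR}, who achieve padding $o(1)$ in time
\begin{equation}\label{eq:cr}
O\big(\log_\alpha n\cdot\log^*(\log_\alpha n)+\log\log\alpha\big).
\end{equation}
Removing the blanks adds $O(\log n/\log\log p)$ time. Even for $\alpha=n$, the bound (\ref{eq:cr}) is $O(\log\log n)$ rather than constant. Deterministic constant-time padded sorting is known for integer keys of polynomial size \cite{KSS}.

\subsubsection{Other results that we build on}

Our main tool is the approximate prefix summation of Goldberg and Zwick \cite{GZ}. Our recursion reduces an $r^2$-way merge to two rounds of small $r$-way merges. This scheme is that of the SPMS algorithm of Cole and Ramachandran \cite{SPMS}, which is related to Sharesort \cite{CP}. Our partitioning step has the role of Stratify in \cite{SPS}, and we keep its name and the term \emph{bristle}.

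The marking rule of Section~\ref{sec:label} combines window minima, as used in winnowing \cite{SWA}, with the differing-bit idea of deterministic coin tossing \cite{CV86}. Section~\ref{sec:tight} uses a standard algebraic small-bias argument (cf.\ \cite{AGHP}). It makes estimates consistent by inflating them level by level, as in approximate prefix summation \cite{GMV,GZ}.

\subsection{Our Results}

We give the following deterministic comparison algorithms for a COMMON CRCW PRAM with $p=n\alpha$ processors, $\alpha\ge2$:
\begin{enumerate}
\item padded sorting with $\lambda=\log^{-a}n$, for any fixed $a>0$, in $O(1+\log n/\log\alpha)$ time, and construction of the sorted linked list in the same time;
\item ordinary sorting in $O(1+\log n/\log\alpha+\log n/\log\log p)$ time;
\item $\lambda$-padded sorting, for every $1/n\le\lambda\le1$, in time
\[
O\left(1+\frac{\log n}{\log\alpha}+\frac{\log(1/\lambda)}{\log\log p}\right).
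\]
\end{enumerate}
All three bounds are optimal for deterministic comparison algorithms, even on a PRIORITY CRCW PRAM. The first implies the PCM bound of \cite[Theorem~2]{SPS}. It also removes both the $\log^*$ factor and the additive term from (\ref{eq:cr}). The second matches (\ref{eq:lb}).

There are two main difficulties. First, a key cannot compute its rank in constant time with polynomially many processors, even when all comparison outcomes are known. We compute short order-preserving labels instead of ranks. Second, every approximate count wastes some space and some processors. We make the relative waste at level $i$ of the recursion $O(1/i^2)$, at an extra cost of $O(i^2)$ time in a call that takes $O(2^i)$ time. Both losses are then summable.

\subsection{Organization of this paper}

Section~\ref{sec:prelim} collects the basic routines. Section~\ref{sec:label} gives a constant-time padded sort with polynomially many processors, and Section~\ref{sec:strat} uses it to partition multiway merges. Section~\ref{sec:sort} presents the recursive sorting algorithm. Section~\ref{sec:tight} reduces the padding to any prescribed amount and proves optimality. Section~\ref{sec:concl} concludes.

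\section{Preliminaries}\label{sec:prelim}

We call the input keys \emph{items}, and make them distinct by breaking ties by input position. A \emph{padded array} is an array in which some cells may be blank.

Constant factors in processor counts can be traded for constant factors in time. Tasks that run side by side are given a common time budget, so they stay synchronized. Small parameters, such as rounded logarithms, are found by testing all candidates in parallel.

With $s$ processors, the AND or OR of $s$ bits takes $O(1)$ time, and so does finding the first or last nonblank among $s$ cells \cite{FRW}. With $r\ge2$ processors, a sorted array of length $r^{O(1)}$ can be searched in $O(1)$ time.

We use the following theorem of Goldberg and Zwick \cite[Theorem~4.2]{GZ}. See \cite[Proposition~2.6 and Appendix~A]{KSS} for a proof that includes the space bound.

\begin{fact}\label{f:gz}
Fix $a>0$ and $t\ge1$. Given $s\ge2$ integers $x_1,\dots,x_s\in[0,s^t]$, a COMMON CRCW PRAM with $s^2$ processors can compute, in $O(1)$ time and $O(s^2)$ space, integers $y_0=0,y_1,\dots,y_s$ such that
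\[
y_j-y_{j-1}\ge x_j\quad(1\le j\le s),\qquad y_s\le(1+\log^{-a}s)\sum_jx_j .
\]
\end{fact}

The cited theorem is stated for integers of $\log s$ bits. For longer integers, cut them into a constant number of digits, apply the theorem at each digit position, and add the scaled results.

The next lemma, on exact sums, is standard (cf.\ \cite{CV89,Hag}). We prove the form that we need.

\begin{lemma}\label{l:exact}
For $A\ge4$, the prefix sums of $s$ integers in $[0,A^{O(1)}]$ can be computed in $O(1+\log s/\log\log A)$ time with $sA$ processors.
\end{lemma}

\begin{proof}
For bounded $A$, use a binary tree. Otherwise let $f=\lfloor\sqrt{\log A}\rfloor$ and $g=\lceil\log f\rceil$. We first show that $Q\ge A$ processors can find the prefix sums of $f$ integers of $O(\log Q)$ bits in $O(1)$ time.

By cutting the integers into a constant number of pieces, we may assume that they have at most $(\log Q)/4$ bits. Cut them further into digits of $g$ bits. At each digit position, the $f$ prefix sums have at most $2g$ bits each. Find them by checking all $2^{2gf}=Q^{o(1)}$ candidate sequences in parallel. For a fixed prefix, the sums at the even positions occupy disjoint bit fields. Find the word made of these fields by checking all $O(Q^{1/3})$ words of the required length. Do the same for the odd positions, and add the two words.

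Now use an $f$-ary tree, in which a node with $z$ leaves has $Q=zA$ processors. After the upward pass, each leaf adds the offsets on its path to the root.
\end{proof}

\begin{lemma}\label{l:comp}
Let $\beta\ge2$ be an integer and $0<\eps\le1$. Given a padded array of length $L$ with $x$ nonblank cells, $L\beta$ processors can
\begin{enumerate}
\item[(a)] find the nearest nonblank cell on each side of every cell, in $O(\log(2+\log_\beta L))$ time;
\item[(b)] move the nonblank cells, in order, into an array of length between $x$ and $(1+\eps)x$, and report that length, in $O(1/\eps+\log(2+\log_\beta L))$ time.
\end{enumerate}
\end{lemma}

\begin{proof}
Build a tree whose level-$j$ nodes are consecutive blocks of $B_j$ cells, the last possibly shorter. Given $B_0$, put $f_j=\beta B_j$ and $B_{j+1}=f_jB_j$, and stop at the first level with $B_j\ge L$. As $f_{j+1}=f_j^2$, the height is $O(\log(2+\log_\beta L))$. At a level $j$ below the root, $\lceil L/B_j\rceil f_j\le2L\beta$. Hence a node with $s\le f_j$ children of level $j$ can be given $sf_j\ge s^2$ processors.

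For (a), take $B_0=1$. Going upward, each node records its first and last nonblank cells, and each of its children finds its nearest nonempty siblings. Every cell then climbs the tree until it finds its answers.

For (b), take $B_0=\min\{2^\tau,L\}$ with $\tau=\lceil8/\eps\rceil$. Compute exact prefix sums within the level-$0$ blocks in $O(\tau)$ time. If $B_0=L$, we are done. Otherwise, define the \emph{capacity} of a level-$0$ block as its number of nonblank cells.

A node with $s$ children of level $j$ extends the sequence of their capacities by zeros to length $s'=\max\{s,\lceil\sqrt{f_j}\rceil\}$. It applies Fact~\ref{f:gz} with $a=1$, using $s'^2=O(sf_j)$ processors. The results are the offsets of its children and its own capacity. The relative error is at most $2/\log f_j\le2^{1-j}/\tau$. Over all levels, capacities therefore exceed true counts by a factor of at most $\exp(4/\tau)\le1+\eps$. In particular, by induction, the integers passed to Fact~\ref{f:gz} are at most $2B_j\le s'^2$, as required. Finally, each nonblank cell adds the offsets on its path to the root.
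\end{proof}

A \emph{run} is an array of \emph{entries}, without blanks, whose keys are nondecreasing. An entry is either an item or a \emph{filler}. A filler carries a copy of a key and serves only to make searching possible. A run is specified by its address and its length, and may be empty.

To turn a sorted padded array into a run, discard the blanks at its two ends. Then replace each remaining blank by a filler with the key of the nearest item to its left, using Lemma~\ref{l:comp}(a).

\section{Procedure Label-Sort}\label{sec:label}

This section shows how to padded-sort in constant time with polynomially many processors. Let the items be $x_1<\dots<x_s$, and let $\id(i)\in[0,s)$ be the input position of $x_i$. We assume that $s$ exceeds a suitable constant, since smaller inputs can be sorted sequentially.

The procedure never learns the rank $i$ of $x_i$. A quantity indexed by $i$ is stored with the item $x_i$, and relations such as $i\le j$ or $j=i+1$ are decided from comparisons.

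Let $b=\lceil\log s\rceil$, let $\Lambda$ be the least power of two that is at least $4b$, and let $H$ be the least integer with $\Lambda^H\ge s$.

\begin{proced}{\textsc{Label-Sort}}
\ip An array of $s$ distinct items.
\op A sorted padded array of length $2s$ that contains them.
\begin{description}
\item[Step 1:] Compare all pairs. For each $i\le j$, apply Fact~\ref{f:gz} to the indicator vector of the items in $(x_i,x_j]$. This gives $D(i,j)=D(j,i)$ with
\[
|i-j|\le D(i,j)\le2|i-j|.
\]

\item[Step 2:] For each $1\le\ell<H$ in parallel, let $w=\Lambda^\ell$ and compute
\begin{align*}
F(i)&=\max\{j: D(i',j)\le2w\text{ for some }i'\le i\},\\
\low(i)&=\min\{\id(j): i\le j\le F(i)\},\\
\eta(i)&=\min\{t\ge0:\lfloor\low(i-1)/2^t\rfloor=\lfloor\low(i)/2^t\rfloor\},
\end{align*}
with $\eta(1)=0$. Put $i$ in $S_\ell$ if $\eta(i)>0$ and $\eta(i)\ge\eta(j)$ for all $j$ with $D(i,j)\le2w$. Let $S_0$ contain all the ranks.

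\item[Step 3:] For all $i$ and $0\le\ell<H$, compute $d_\ell(i)$, the number of $j\in S_\ell$ such that $j\le i$ and $[j,i]$ contains no member of $S_{\ell+1}\cup\dots\cup S_{H-1}$.

\item[Step 4:] Give $x_i$ the label $\sum_{\ell<H}d_\ell(i)\Lambda^{3\ell}$. Write each item into the cell indexed by its label in a blank array of length $\Lambda^{3H}$. Compact this array to length $2s$ by Fact~\ref{f:gz}.
\end{description}
\end{proced}

\rem The function $F$ is nondecreasing, and $\min\{s,i+w\}\le F(i)\le i+2w$. Also, $0\le\eta(i)\le b$.

\begin{lemma}\label{l:marks}
Let $1\le\ell<H$ and $w=\Lambda^\ell$.
\begin{enumerate}
\item[(a)] Any $w$ consecutive ranks include at most two members of $S_\ell$.
\item[(b)] Any $4bw$ consecutive ranks include at least one member of $S_\ell$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) As $1\notin S_\ell$, it suffices to consider an interval $(u,v]$ with $1\le u\le v\le\min\{s,u+w\}$. For $i\in[u,v]$ we have $F(i)\ge v$, and so
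\[
\low(i)=\min\Big\{\min_{i\le j\le v}\id(j),\ \min_{v\le j\le F(i)}\id(j)\Big\}.
\]
The first inner minimum is nondecreasing in $i$, and the second is nonincreasing. Hence there is a $z$ such that $\low$ is nondecreasing on $[u,z]$ and nonincreasing on $[z,v]$.

Suppose that $(u,v]$ has three members of $S_\ell$. Two of them, $i<j$, lie both in $(u,z]$ or both in $(z,v]$. So $\low$ is monotone on $[i-1,j]$. Any two ranks in $[i,j]$ have $D\le2w$. Therefore $\eta(i)=\eta(j)=t$ for some $t>0$, and $\eta\le t$ throughout $[i,j]$. It follows that $\lfloor\low/2^t\rfloor$ is constant on $[i-1,j]$. The monotone function $\lfloor\low/2^{t-1}\rfloor$ then takes at most two values there, and changes at most once. But it changes both at $i$ and at $j$, a contradiction.

(b) Let the ranks be those in $(v,v+4bw]$, and put $u=v+2(b-1)w$. The windows that define $\low(u)$ and $\low(u+2w+1)$ are disjoint, so these two values differ. Hence $\eta(i)>0$ for some $i\in(u,u+2w+1]$. If $i\notin S_\ell$, then some rank within distance $2w$ of $i$ has a larger value of $\eta$; move to it and repeat. After at most $b-1$ moves we reach a member of $S_\ell$. It lies in $(v,v+4bw-2w+1]$.
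\end{proof}

We next bound the digits. The ranks counted by $d_\ell(i)$ lie in an interval of length at most $\Lambda^{\ell+2}$. For $\ell<H-1$ this follows from Lemma~\ref{l:marks}(b) applied to $S_{\ell+1}$. For $\ell=H-1$ it follows from $s\le\Lambda^H$. By Lemma~\ref{l:marks}(a), or trivially if $\ell=0$,
\[
d_\ell(i)\le2\Lambda^2<\Lambda^3 .
\]
So the $d_\ell(i)$ are the digits of the label in base $\Lambda^3$. Every label is less than $\Lambda^{3H}<(\Lambda s)^3=s^{O(1)}$.

The labels increase strictly with rank. To see this, let $\ell$ be the largest index with $i+1\in S_\ell$. Then $d_{\ell'}(i+1)=d_{\ell'}(i)$ for all $\ell'>\ell$, and $d_\ell(i+1)=d_\ell(i)+1$. Thus the output is sorted.

Each step takes constant time with $s^{O(1)}$ processors. Step~1 makes $O(s^2)$ parallel calls to Fact~\ref{f:gz}. Each definition in Step~2 has a bounded number of quantifiers, over items or over integers at most $s$, and each quantifier is an AND or an OR. In Step~3, the set to be counted is found in the same way. Its size is at most $2\Lambda^2<\log^3s$, so Fact~\ref{f:gz} with $a=3$ errs by less than one and returns the exact size. In Step~4, each item checks all possible labels against its digits in parallel.

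If the input has blanks, treat them as distinct largest items and erase them at the end. We have proved the following.

\begin{lemma}\label{l:label}
There is an absolute integer constant $C\ge2$ such that a padded array of length $s$ can be sorted into a padded array of length $2s$ in $O(1)$ time, with $s^C$ processors and $O(s^C)$ space.
\end{lemma}

\section{Procedure Stratify without Exact Ranks}\label{sec:strat}

We now cut a collection of multiway merges into pieces of size at most $m$, called \emph{strata}. The number of strata must be close to the least possible, because each will receive the same number of processors. Fix $c=2C+3$.

\begin{proced}{\textsc{Stratify}$(r,g,\mu,\eps)$}
\ip A power of two $r\ge2$, and $g\le r$ groups of $r$ runs each, numbered $0,\dots,g-1$. The runs are disjoint and have total length at most $\mu$. With $m=r^c$, we require $m\le\mu\le m^3$ and $1/r\le\eps\le1$. Entries are compared lexicographically by (group, key, address).

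\op A partition of the entries into a sequence of
\[
\sigma=\lfloor(1+5\eps)\mu/m\rfloor+g
\]
strata, some possibly empty. Each stratum consists of $r$ subruns from a single group, with total length at most $m$. Its entries precede those of all later strata.

\smallskip
Let $N_j$ be the set of entries whose index in their run, counted from $0$, is divisible by $r^j$. The members of $N_{c-3}$ are the \emph{bristles}. Put $w=r^{c-3}$, $\nu=\lfloor\mu/w\rfloor+r^2$ and $u=r^3-r$.

\begin{description}
\item[Step 1:] Sort $N_{3c}$, which consists of the first entries of the runs, by Lemma~\ref{l:label}.

\item[Step 2:] For $j=3c-1$ down to $c-3$, obtain a sorted padded array of $N_j$ from that of $N_{j+1}$ as follows.
\begin{enumerate}
\item[(i)] Each $y\in N_{j+1}$ finds its successor $y^+$ in $N_{j+1}$, or sets $y^+=+\infty$. It searches each run of its group for the first entry that is at least $y$.
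\item[(ii)] It copies the members of $N_j$ in $[y,y^+)$ into $r^2$ cells, with $r$ cells reserved for each run. It sorts them into a slot of $2r^2$ cells by Lemma~\ref{l:label}.
\item[(iii)] There is one slot for each cell of the array of $N_{j+1}$, and the slots of blank cells are blank. Compact their concatenation by Lemma~\ref{l:comp}(b) with accuracy $\eps$.
\end{enumerate}

\item[Step 3:] Assign a bristle of group $\gamma$, at position $\pi\ge0$ of the final array, to stratum $\lfloor\pi/u\rfloor+\gamma$. Every other entry belongs to the stratum of the largest bristle below it.

\item[Step 4:] Initialize a table of $\sigma r$ subruns to empty. For each nonempty stratum, with first bristle $y$ and last bristle $z$, search the runs of its group for $y$ and for the successor of $z$ among the bristles. Record the group and the resulting subruns.
\end{description}
\end{proced}

\rem For $j\ge c-3$ we have $|N_j|\le\nu$. Since $\mu/w\ge r^3$, we also have $\nu\le(1+1/r)\mu/w$.

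\medskip
We first check Step~2. The least entry of a nonempty group begins a run, so it belongs to every $N_j$. Hence $[y,y^+)$ lies within the group of $y$, and these intervals cover all the entries. Among any $r+1$ consecutive members of $N_j$ in a run, one other than the first belongs to $N_{j+1}$. So a run has at most $r$ members of $N_j$ in $[y,y^+)$, and the reserved cells suffice. Each iteration therefore ends with a sorted array of $N_j$ of length at most $(1+\eps)\nu$.

In Step~3, both $\lfloor\pi/u\rfloor$ and $\gamma$ are nondecreasing along the sorted bristles. Two bristles with the same sum therefore agree in both terms. So a stratum is an interval of the order, lies in one group, and has at most $u$ bristles. A subrun with $t$ bristles has length less than $(t+1)w$. The total length of a stratum is thus at most $(u+r)w=m$. The stratum numbers are less than $\sigma$, because
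\[
\frac{(1+\eps)\nu}{u}\le(1+\eps)\,\frac{1+1/r}{1-1/r^2}\cdot\frac{\mu}{m}
\le(1+\eps)\Big(1+\frac2r\Big)\frac{\mu}{m}\le(1+5\eps)\frac{\mu}{m}.
\]

Step~2 has a constant number of iterations. Give $r^{2C}$ processors to each of the at most $2\nu$ cells of the current array. This is $O(\mu)$ processors in all, since $w=r^{2C}$. They suffice for the searches, for Lemma~\ref{l:label}, and for Lemma~\ref{l:comp} with $\beta=r$. All arrays have length $r^{O(1)}$. So searching and finding neighbours take $O(1)$ time, and compaction takes $O(1/\eps)$ time. In Step~4, the table has $\sigma r=O(\mu)$ cells, and a bristle learns from its neighbours whether it is first or last in its stratum. This gives the next lemma.

\begin{lemma}\label{l:strat}
Under its stated input conditions, \textsc{Stratify}$(r,g,\mu,\eps)$ produces its stated output in $O(1/\eps)$ time with $\mu$ processors.
\end{lemma}

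\section{Padded Sorting on a CRCW PRAM}\label{sec:sort}

Let $\kappa=(c+1)C$, and let $k$ be the largest power of two with $k^\kappa\le2^\kappa\alpha$. Then $k\ge2$ and $k^\kappa=\Theta(\alpha)$, so $\log k=\Theta(\log\alpha)$. For $i\ge0$, define
\[
r_i=k^{2^i},\qquad m_i=r_i^c,\qquad \eps_i=\frac1{(i+1)^2},\qquad m_i^+=\lfloor(1+\eps_i)m_i\rfloor .
\]
Note that $r_{i+1}=r_i^2$, $m_{i+1}=m_i^2$ and $1/r_i\le\eps_i\le1$.

\subsection{Recursive multiway merging}

Two procedures call each other. The first performs a large merge by cutting it into strata. The second merges one stratum.

\begin{proced}{$\Pass_i(g,\mu)$}
\ip $g\le r_i$ groups of $r_i$ runs each, with total length at most $\mu$, where $m_i\le\mu\le m_i^3$.
\op A padded array of their items, without fillers, sorted by (group, key).
\begin{description}
\item[Step 1:] Call \textsc{Stratify}$(r_i,g,\mu,\eps_i)$, obtaining $\sigma$ strata.
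\item[Step 2:] Call $\Merge_i$ on all the strata in parallel. Place the outputs consecutively in an array of length $\sigma m_i^+$.
\end{description}
\end{proced}

\begin{proced}{$\Merge_i$}
\ip $r_i$ runs with total length at most $m_i$.
\op A sorted padded array of length $m_i^+$ that holds their items, without fillers.

\smallskip
If $i=0$, copy the items into $km_0$ cells, with $m_0$ cells reserved for each run. Sort them by Lemma~\ref{l:label}, and compact the result with accuracy $1$. If $i>0$, proceed as follows.
\begin{description}
\item[Step 1:] Form $r_{i-1}$ groups of $r_{i-1}$ runs, and call $\Pass_{i-1}(r_{i-1},m_i)$. Let $\mu'$ be the length of its output.
\item[Step 2:] For each group, turn the part of this output from its first item to its last item into a run. A group without items gives an empty run.
\item[Step 3:] Call $\Pass_{i-1}(1,\mu')$ on these $r_{i-1}$ runs.
\item[Step 4:] Compact the result with accuracy $\eps_i$.
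\end{description}
\end{proced}

\rem Lemma~\ref{l:comp} is used with $\beta=k$ throughout this section. Since $\Merge_i$ receives at most $m_i$ items, its compacted output has length at most $m_i^+$. Blanks are appended to reach that length.

\medskip
Consider a call to $\Merge_{i+1}$, and write $r,m,\eps$ for $r_i,m_i,\eps_i$. Let $\sigma_1$ and $\sigma_2$ be the numbers of strata in its two passes. As $r\le\eps m$,
\[
m\le\sigma_1=\lfloor(1+5\eps)m\rfloor+r\le(1+6\eps)m .
\]
Hence $\mu'=\sigma_1m_i^+$ satisfies $m^2\le\mu'\le(1+6\eps)(1+\eps)m^2\le14m^2\le m^3$. Both passes therefore meet their input conditions, and correctness follows by induction from Lemma~\ref{l:strat}. Moreover,
\[
m\le\sigma_2=\lfloor(1+5\eps)\mu'/m\rfloor+1\le(1+6\eps)\mu'/m\le(1+6\eps)^3m .
\]

We give $\Merge_i$ exactly $P_i$ processors, where $P_0=k^\kappa=(km_0)^C$ and $P_{i+1}=\max\{\sigma_1,\sigma_2\}P_i$. These numbers do not depend on the keys, so a processor finds its subcall by one division. By the bounds above,
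\[
\frac{P_i}{m_i}\le\frac{P_{i+1}}{m_{i+1}}\le(1+6\eps_i)^3\,\frac{P_i}{m_i}.
\]
Since $\sum_i\eps_i$ converges, $k\le P_i/m_i=O(\alpha)$, uniformly in $i$.

Let $T_i$ be the running time of $\Merge_i$. Then $T_0=O(1)$. Apart from its two rounds of recursive calls, $\Merge_{i+1}$ applies Lemmas~\ref{l:comp} and~\ref{l:strat} a constant number of times, to inputs of length $O(m_{i+1})$. It has at least $km_{i+1}$ processors, and $\log(2+\log_km_{i+1})=O(i+1)$. Therefore
\[
T_{i+1}\le2T_i+O\big((i+2)^2\big).
\]
Dividing by $2^{i+1}$ and summing gives $T_i=O(2^i)$. We record these bounds.

\begin{lemma}\label{l:merge}
$\Merge_i$ takes $O(2^i)$ time with $O(\alpha m_i)$ processors. For $m_i\le\mu\le m_i^3$, $\Pass_i(1,\mu)$ takes $O(2^i)$ time with $O(\alpha\mu)$ processors, and its output has length $O(\mu)$.
\end{lemma}

\begin{proof}
The first statement was shown above. The second follows because the pass has at most $7\mu/m_i$ strata.
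\end{proof}

\subsection{A CRCW PRAM algorithm for padded sorting}

\begin{proced}{\textsc{Padded-Sort}}
\ip An array of $n$ items.
\op A sorted padded array of length at most $2n$ that contains them.
\begin{description}
\item[Step 1:] Set $z=m_0$. Cut the input into blocks of $z$ items, the last possibly smaller. Sort each block by Lemma~\ref{l:label}, and turn it into a run.
\item[Step 2:] While $z<n$, do the following. Let $i$ satisfy $m_i\le z<m_{i+1}$, and put $\mu=2\min\{r_iz,n\}$. Divide the runs into sets of $r_i$ consecutive runs, completing the last set with empty runs. For every set in parallel, call $\Pass_i(1,\mu)$, compact the output with accuracy $1$, and turn it into a run. Replace $z$ by $r_iz$.
\item[Step 3:] Erase the fillers of the single remaining run.
\end{description}
\end{proced}

At the start of each iteration, every run but the last has $z$ items, and the last has at most $z$. The length of each run is at most twice its number of items. So each set has total length at most $\mu$, and $m_i\le\mu\le2r_im_i^2\le m_i^3$, as $\Pass_i$ requires. There are $\lceil n/(r_iz)\rceil$ sets, and this number times $\mu$ is at most $4n$. By Lemmas~\ref{l:comp} and~\ref{l:merge}, the iteration takes $O(2^i)$ time with $O(n\alpha)$ processors.

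Step~1 takes $O(1)$ time with $O(nk^\kappa)=O(n\alpha)$ processors. Since $m_{i+1}=r_i^cm_i$, each value of $i$ occurs in at most $c$ iterations. Every value that occurs has $m_i<n$, so $2^i<\log_kn$. The times therefore form a geometric sum, bounded by $O(1+\log_\alpha n)$.

One processor can compute the parameters of all the levels beforehand, in $O(1)$ time per level. Apart from its subcalls, each call uses space proportional to its number of processors, and the recursion has depth $O(\log\log n)$. We arrive at the following theorem.

\begin{theorem}\label{t:pad}
For $\alpha\ge2$, a deterministic COMMON CRCW PRAM with $p=n\alpha$ processors can sort $n$ keys by comparisons into a padded array of length at most $2n$, in $O(1+\log n/\log\alpha)$ time and $O(p\log\log n)$ space.
\end{theorem}

\rem Lemma~\ref{l:comp}(a) with $\beta=\alpha$ then gives the sorted linked list within the same bounds. If only its comparisons are charged, the algorithm is an optimal PCM sort defined by a single recursion. A recursive PCM algorithm was asked for in \cite[Section~7]{SPS}.

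\section{Sorting with Prescribed Padding}\label{sec:tight}

\subsection{Procedure Tighten}

Let $1/n\le\lambda\le1$. We may assume that $\lambda n$ is an integer, since rounding it up does not change the problem. Extend the output of Theorem~\ref{t:pad} by blanks to a length $L$ that is a power of two, with $2n\le L<4n$. Put
\[
h=\left\lceil\frac{\log p}{\log\alpha}\right\rceil=\Theta(1+\log_\alpha n),
\qquad T=h+\frac{\log(1/\lambda)}{\log\log p}.
\]
We shall reduce the number of blanks below $\lambda n$ in $O(T)$ time.

Let $E$ be the least power of two greater than both $2^h$ and $48(1+\log L)/\lambda$, and let $G=\min\{E^{21},L\}$. We will use the estimates
\begin{equation}\label{eq:est}
h+\log\alpha\ge\sqrt{\log p},\qquad 1+\frac{\log E}{\log\log p}=O(T).
\end{equation}

Cut the array into $M=L/G$ blocks of $G$ cells, and build a complete binary tree over the blocks. A node $I$ of height $\ell$ covers $2^\ell G$ cells. Let $\phi(I)$ be the fraction of them that hold items.

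\begin{proced}{\textsc{Tighten}$(\lambda)$}
\ip A sorted padded array of length $L$ with $n$ items.
\op A sorted padded array of the same items with fewer than $\lambda n$ blanks.
\begin{description}
\item[Step 1:] Compute the number of items in each block, and the exact rank of each item within its block. If $G=L$, move each item to its rank and stop.
\item[Step 2:] For all nodes $I$ in parallel, compute a multiple $e(I)$ of $1/E$ with $|e(I)-\phi(I)|\le6/E$.
\item[Step 3:] Give each node $I$ of height $\ell$ the capacity
\[
U(I)=\Big(e(I)+\frac{12\ell+6}{E}\Big)2^\ell G .
\]
\item[Step 4:] The offset of a block is the sum of the capacities of the left siblings of the nodes on its path to the root. Move each item to the position given by this offset and its rank in the block, in an array of length $U(\mathrm{root})$.
\end{description}
\end{proced}

The capacities are integers, since $E$ divides $G$ when Step~3 is reached. They satisfy
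\[
\Big(\phi(I)+\frac{12\ell}{E}\Big)2^\ell G\le U(I)\le\Big(\phi(I)+\frac{12(\ell+1)}{E}\Big)2^\ell G .
\]
So the capacity of a block is at least its number of items. Applying the upper bound to two siblings and the lower bound to their parent shows that the parent's capacity is at least the sum of theirs. Step~4 therefore assigns distinct positions in the correct order. Finally,
\[
U(\mathrm{root})\le n+\frac{12(1+\log L)L}{E}<(1+\lambda)n .
\]

\subsection{Procedure Tighten on a CRCW PRAM}

For Step~1, use binary trees within subblocks of $\min\{2^h,G\}$ cells, in $O(h)$ time. Then apply Lemma~\ref{l:exact}, with $A=2^h\alpha$, to the subblock counts of each block that has more than one subblock. This uses $O(p)$ processors. By (\ref{eq:est}), it takes $O(T)$ time.

Suppose from now on that $G=E^{21}<L$. Find a prime $q$ with $(G\alpha)^{1/7}\le q\le4(G\alpha)^{1/7}$, in $O(1)$ time, by parallel trial division with $O(q^2)$ processors. Then
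\begin{equation}\label{eq:q}
q\ge E^3,\qquad Mq^7=O(p),\qquad \log_qL=O(h),\qquad \log\log q=\Omega(\log\log p).
\end{equation}

Step~2 examines every member of a small family of samples. Fix a node $I$ of height $\ell$, and let $d$ be the least integer with $q^{d-1}\ge2^\ell$. Then $q^d<q^22^\ell$, $d=O(h)$ and $d-1\le\ell\le E$. Identify $\mathbb F_q^d$ with the integers in $[0,q^d)$ through base-$q$ notation. Let $\psi(x)\in[0,1]$ be the occupied fraction of block number $x\bmod2^\ell$ of $I$. The mean $\bar\psi$ of $\psi$ satisfies
\[
|\bar\psi-\phi(I)|\le2^\ell/q^d\le1/E .
\]

A \emph{seed} is a triple $(x,u,y)\in\mathbb F_q^d\times\mathbb F_q\times\mathbb F_q$. Its \emph{sample mean} is
\[
Z=\frac1{E^2}\sum_{j=0}^{E^2-1}\psi\big(x+ju\,v(y)\big),\qquad\text{where } v(y)=(1,y,\dots,y^{d-1}).
\]
For the analysis, choose the seed uniformly at random. Every sample point is uniform, so $Z$ has expectation $\bar\psi$. Expand $\psi$ in the additive characters of $\mathbb F_q^d$, with coefficients $\hat\psi(\xi)$. Distinct indices $j$ are distinct modulo $q$. Averaging first over $x$ and then over $u$ shows that two distinct terms of the sum have covariance
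\[
\sum_{\xi\ne0}|\hat\psi(\xi)|^2\,\Pr_y\big[\langle\xi,v(y)\rangle=0\big]\le\frac{d-1}{q}\le\frac1{E^2}.
\]
The first inequality holds because $\sum_\xi|\hat\psi(\xi)|^2\le1$ and $\langle\xi,v(y)\rangle$ is a nonzero polynomial in $y$ of degree at most $d-1$. Thus $\operatorname{Var}Z\le2/E^2$. By Chebyshev's inequality, at least $7/8$ of the seeds have $|Z-\bar\psi|\le4/E$, and hence $|Z-\phi(I)|\le5/E$.

The algorithm computes $Z$ for every seed. For each $\theta\in\{0,1/E,\dots,1\}$, it estimates the number of seeds with $Z>\theta$, using Lemma~\ref{l:comp}(b) with $\eps=1$ and $\beta=q$. The estimate lies between the true number and twice that number. Call $\theta$ \emph{acceptable} if the estimate is at most half the number of seeds, and let $e(I)$ be the least acceptable value. The value $1$ is acceptable, and so is every $\theta\ge\phi(I)+5/E$. No $\theta<\phi(I)-5/E$ is acceptable. Hence $|e(I)-\phi(I)|\le6/E$, as Step~2 requires.

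At each height there are $(M/2^\ell)q^{d+2}\le Mq^4$ pairs of a node and a seed, and there are at most $q$ heights. By (\ref{eq:q}), each pair can have $q^2$ processors. One processor computes a sample point in $O(d)=O(h)$ time. The $E^2$ sampled block counts are at most $G\le q^7$, so Lemma~\ref{l:exact} with $A=q$ adds them in $O(1+\log E/\log\log q)=O(T)$ time. The $E+1\le q$ thresholds are handled in parallel, in $O(\log(d+4))$ time. So Step~2 takes $O(T)$ time.

Step~3 takes $O(1)$ time. In Step~4, each block must add at most $\log M\le q$ integers, each less than $2n$. Write them in base $q$, and process the $O(h)$ digit positions one after another. By Lemma~\ref{l:exact} with $A=q$, each position takes $O(1+\log\log n/\log\log q)=O(1)$ time with $q^2$ processors per block. This completes the proof of the following lemma.

\begin{lemma}\label{l:tight}
For $1/n\le\lambda\le1$, \textsc{Tighten}$(\lambda)$ takes $O(T)$ time with $p$ processors and $O(p)$ space.
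\end{lemma}

\subsection{Matching bounds}

The lower bound follows by standard reductions from two published results.

\begin{fact}[Azar and Vishkin \cite{AV}]\label{f:av}
A deterministic algorithm that sorts $n$ keys with at most $p\ge n$ comparisons per round needs $\Omega(\log n/\log(1+p/n))$ rounds.
\end{fact}

\begin{fact}[Beame and H{\aa}stad \cite{BH}]\label{f:bh}
A deterministic PRIORITY CRCW PRAM with $p\ge4$ processors needs $\Omega(\log t/\log\log p)$ time to compute the parity of $t$ bits, whatever its memory size and instruction set.
\end{fact}

A sorted padded array, or a sorted linked list, determines the order of the keys. So Fact~\ref{f:av} gives a lower bound of $\Omega(\log n/\log\alpha)$.

For the other term, let $\rho=\lceil\lambda n\rceil$ and $t=\lfloor n/\rho\rfloor\ge\lfloor1/(2\lambda)\rfloor$. Given $t$ bits, form $n$ keys by taking $\rho$ copies of each bit and setting the remaining keys to $1$. Sort them with fewer than $\lambda n$ blanks. If exactly $z\ge1$ of the bits are $0$, the position of the last $0$, counted from $1$, lies in $[z\rho,(z+1)\rho)$. This position, or the absence of a $0$, is found in $O(1)$ time. It determines $z$, and hence the parity of the bits. Fact~\ref{f:bh} now gives a lower bound of $\Omega(\log(1/\lambda)/\log\log p)$.

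Together with Theorem~\ref{t:pad} and Lemma~\ref{l:tight}, this proves our main result.

\begin{theorem}\label{t:main}
Let $n\ge4$, $\alpha\ge2$, $p=n\alpha$ and $1/n\le\lambda\le1$. Deterministic comparison-based $\lambda$-padded sorting of $n$ keys with $p$ processors has time complexity
\[
\Theta\left(1+\frac{\log n}{\log\alpha}+\frac{\log(1/\lambda)}{\log\log p}\right).
\]
The upper bound holds on a COMMON CRCW PRAM with $O(p\log\log n)$ space. The lower bound holds on a PRIORITY CRCW PRAM with unlimited space.
\end{theorem}

The choices $\lambda=1/n$ and $\lambda=\max\{1/n,\log^{-a}n\}$ give two corollaries.

\begin{cor}
Deterministic comparison sorting of $n$ keys into an array of length $n$, on a COMMON CRCW PRAM with $p=n\alpha\ge2n$ processors, has time complexity
\[
\Theta\left(1+\frac{\log n}{\log\alpha}+\frac{\log n}{\log\log p}\right).
\]
In particular, for every fixed $\delta>0$, $O(n\log^\delta n)$ processors sort in $O(\log n/\log\log n)$ time. No polynomial number of processors is asymptotically faster.
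\end{cor}

\begin{cor}
Fix $a>0$. For $2\le\alpha\le n$, deterministic comparison sorting with fewer than $n/\log^an$ blanks, on a COMMON CRCW PRAM with $n\alpha$ processors, has time complexity $\Theta(\log n/\log\alpha)$. In particular, it takes $O(1)$ time with $n^{1+\delta}$ processors, for every fixed $\delta>0$.
\end{cor}

\section{Conclusion}\label{sec:concl}

For deterministic comparison algorithms on a COMMON CRCW PRAM with $p=n\alpha\ge2n$ processors, we have shown that:
\begin{enumerate}
\item sorting into a linked list, or with inverse-polylogarithmic padding, is asymptotically as fast as sorting on PCM;
\item ordinary sorting costs an additional $\log n/\log\log p$ term, which parity makes unavoidable;
\item for padding $\lambda\in[1/n,1]$, the additional term is $\log(1/\lambda)/\log\log p$.
\end{enumerate}
The constants in our bounds are large, and it would be useful to reach the same bounds with small ones. Our method depends on concurrent writes, so it does not address the questions of \cite{SPS} about a recursive CREW algorithm or about external memory.

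\end{document}
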